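# Global optimization of rational functions: local sums of squares are generically optimal among fixed semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower bounds on the infimum of a rational function $p/q$ over $S\subseteq\mathbb R^n$ that are obtained by requiring $p-\alpha q$ to lie in semidefinite representable sets of nonnegative polynomials. These sets are *fixed*, meaning independent of $p$ and $q$. They are otherwise arbitrary, and $S$ may be subdivided. When $p$ and $q$ have common real zeros, a hierarchy of such bounds need not converge to the infimum.

Let $S$ be compact, semi-algebraic and the closure of its interior. We prove that, after a generic translation of the objective, no fixed hierarchy has a better limit than one explicit hierarchy, which uses sums of squares on small balls. This limit can be strictly better than that of Lasserre's hierarchy. The proof rests on an exact characterization: for a polynomial $f$, the kernel $f(x-y)$ has finite positive semidefinite rank on some nonempty open set $U\times U$ if and only if $f=\sum w_ih_i^2$ for polynomials with $w_i(0)>0$.

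For $S=\mathbb R^n$ and degree at most $2d$, a fixed hierarchy that converges for every rational function exists if and only if $n\le2$, or $d=1$, or $(n,2d)=(3,4)$.

## 1. Introduction

This paper concerns the power of semidefinite programming (SDP) for the problem

$$p^*:=\inf_{x\in S,\ q(x)\ne0}\frac{p(x)}{q(x)},\tag{1}$$

where $p$ and $q$ are real polynomials in $n$ variables. The following assumption holds throughout.

**Assumption 1.** *The set $S\subseteq\mathbb R^n$ is nonempty, semi-algebraic and equal to the closure of its interior.*

Call $(p,q)$ *admissible* if $q$ is a nonzero polynomial that is nonnegative on $S$. For such a pair,

$$p^*=\sup\{\alpha:\ p-\alpha q\ge0\text{ on }S\}.\tag{2}$$

Jibetean and de Klerk [13] showed that admissibility costs no generality when $p,q$ are coprime and the interior of $S$ is connected. They then replaced nonnegativity in (2) by sum of squares conditions. Their convergence theorem for compact $S$ assumes that $p$ and $q$ have no common zero in $S$. For $S=\mathbb R^n$ they note that their bounds may fail to converge.

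The difficulty is specific to rational objectives. If $q=1$, then lowering $\alpha$ makes $p-\alpha q$ strictly positive. A common zero of $p$ and $q$, however, is a zero of $p-\alpha q$ for every $\alpha$.

One may hope that a better semidefinite description of nonnegative polynomials would remove the difficulty. We determine what any such description can achieve for an objective in general position.

### 1.1. Earlier approaches

*Sum of squares hierarchies.* The two hierarchies of [13] build on work of Parrilo [18] and Lasserre [14]. With $\Sigma$ denoting the sums of squares, they are

$$\sup\{\alpha:\ (1+\|x\|^2)^r(p-\alpha q)\in\Sigma\}\tag{3}$$

for $S=\mathbb R^n$, and

$$\sup\Big\{\alpha:\ p-\alpha q\in\Sigma_{2r}+\sum_i g_i\Sigma_{2r}\Big\}\tag{4}$$

for $S=\{g_1\ge0,\dots,g_m\ge0\}$. Nie, Demmel and Gu [17] also point to common zeros as the obstacle to convergence. The extension to sums of ratios in [5] assumes positive denominators.

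*Relaxations that depend on the data.* One can also build the semidefinite constraints from $p$ and $q$ themselves. Examples are the Jacobian relaxations of Guo, Wang and Zhou [11] and the bisection with unknown multipliers in [13, §4.2]. Our results do not restrict methods of this kind.

*Obstructions to arbitrary semidefinite representations.* Gouveia, Parrilo and Thomas [9] related such representations to positive semidefinite factorizations. Scheiderer [22] proved that the cone of nonnegative polynomials has no semidefinite representation outside Hilbert's cases; see also Fawzi [7]. Scheiderer's argument is the closest precursor of ours. It shows that if the translates of $f$ lie in a semidefinite representable set of nonnegative polynomials, then $f$ is a sum of squares of formal power series. This necessary condition is not sufficient, as Example 3 will show.

General semidefinite representations have been converted into sums of squares of polynomials in other settings. These include equivariant representations [8], cones that are invariant under all positive rescalings of the coordinates [4], and the Boolean cube, in the theorem of Lee, Raghavendra and Steurer [15].

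### 1.2. Results and outline

In Section 2 we define *semidefinite schemes*, which comprise all countable hierarchies of fixed relaxations of (2), with or without subdivision of $S$. We also define a *local bound* $\ell(p,q)$ in terms of weighted sums of squares.

Section 3 contains the main argument. Theorem 1 converts an arbitrary semidefinite certificate for an open set of translates into a weighted sum of squares of polynomials. The translations may be arbitrarily small, and the certificate need not respect any symmetry. It follows that no scheme exceeds the local bound on generic translates of $p/q$ (Theorem 2).

In Section 4 we determine the dimensions and degrees in which some scheme converges for all rational functions on $\mathbb R^n$ (Theorem 3). The answer is Hilbert's list of 1888 with one more variable.

In Section 5 we show that, for compact $S$, sums of squares on small balls converge to the local bound. They are therefore generically optimal (Theorem 4). Examples show that the local bound differs both from the limit of (4) and from the bound suggested by formal power series.

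### 1.3. Notation

- $\mathbb R[x]_{\le d}$ is the space of polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$, and $\Sigma_{2r}=\Sigma\cap\mathbb R[x]_{\le2r}$.
- $\mathcal P(W)$ is the set of polynomials that are nonnegative on $W$.
- $f_a(x):=f(x-a)$ is the translate of $f$ by $a\in\mathbb R^n$.
- A *spectrahedral shadow* is a set $\{f\in\mathbb R[x]_{\le d}:\ \Lambda(f,w)\succeq0\text{ for some }w\in\mathbb R^N\}$, where $\Lambda$ is an affine map into real symmetric matrices.
- A *Nash function* is a real analytic semi-algebraic function.
- $A-B=\{a-b:\ a\in A,\ b\in B\}$, and $\sup\emptyset=-\infty$.

We use standard facts on semi-algebraic sets from [2], and on flatness, completion and primary decomposition from [16].

## 2. Problem formulation

**Definition 1.** A *semidefinite scheme* on $S$ specifies, for each level $r=1,2,\dots$, finitely many semi-algebraic sets $W_{r,j}$ with union $S$, and spectrahedral shadows $K_{r,j}\subseteq\mathcal P(W_{r,j})$. Its bounds are

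$$b_r(p,q):=\min_j\ \sup\{\alpha:\ p-\alpha q\in K_{r,j}\}.$$

For admissible pairs one has $b_r(p,q)\le p^*$. The hierarchy (4) is a scheme with one piece per level, and so is (3) once a degree bound is fixed. We make no assumption on the size of the matrices or on the computability of their entries.

For $v\in\mathbb R^n$ put

$$T_v:=\Big\{\sum_i w_ih_i^2:\ w_i,h_i\in\mathbb R[x],\ w_i(v)>0\Big\},$$

where the sums are finite.

**Lemma 1.** *The following are equivalent.*

1. $f\in T_v$.
2. *$f=g^TMg$ for a polynomial vector $g$ and a symmetric polynomial matrix $M$ with $M(v)\succ0$.*
3. *$f\in\Sigma+(\rho^2-\|x-v\|^2)\Sigma$ for some $\rho>0$.*

*Proof.* The implications $1\Rightarrow2$ and $3\Rightarrow1$ are immediate. For $1\Rightarrow3$, choose a closed ball about $v$ on which all $w_i$ are positive. By Putinar's theorem [19], a polynomial that is positive on this ball has the form in 3. Apply this to each $w_i$.

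For $2\Rightarrow1$, a constant linear change of $g$ makes $M(v)$ the identity, of size $s$ say. Then

$$g^TMg=\sum_i\Big(M_{ii}-\tfrac{s-1}{s}\Big)g_i^2+\frac12\sum_{i<j}\Big[\big(\tfrac1s+M_{ij}\big)(g_i+g_j)^2+\big(\tfrac1s-M_{ij}\big)(g_i-g_j)^2\Big],$$

and every weight is positive at $v$. □

**Definition 2.** The *local bound* of $(p,q)$ on $S$ is

$$\ell(p,q):=\inf_{v\in S}\lambda(p,q;v),\qquad\text{where}\quad\lambda(p,q;v):=\sup\{\alpha:\ p-\alpha q\in T_v\}.$$

For fixed $f$, the condition $f\in T_v$ is open in $v$. Hence $\lambda(p,q;\cdot)$ is lower semicontinuous. Also $\lambda(p_a,q_a;v+a)=\lambda(p,q;v)$.

If $q(v)>0$, then $\lambda(p,q;v)=p(v)/q(v)$. If $q(v)=0<p(v)$, then $\lambda(p,q;v)=+\infty$. For an admissible pair with $p^*>-\infty$ we therefore have

$$\ell(p,q)=\min\Big\{p^*,\ \inf_{v\in S,\ p(v)=q(v)=0}\lambda(p,q;v)\Big\}.$$

Thus only common zeros can push the local bound below $p^*$.

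*Remark 1.* A form lies in $T_0$ if and only if it is a sum of squares. Indeed, the lowest homogeneous part of $\sum w_ih_i^2$ is a sum of squares when all $w_i(0)>0$.

## 3. Semidefinite representations vs. sums of squares

**Theorem 1.** *Let $U\subseteq\mathbb R^n$ be nonempty and open, let $K\subseteq\mathcal P(U)$ be a spectrahedral shadow, and let $\mathcal C\subseteq\mathbb R[x]_{\le d}$ be convex and semi-algebraic. Suppose that for every $a\in U$ there is an $f\in\mathcal C$ with $f_a\in K$. Then $\mathcal C\cap T_0\ne\emptyset$.*

We first obtain sums of squares of Nash functions, and expand these functions in power series. The main step is to show that the ideal generated by these series is generated by polynomials, and that the certificate extends to every complex point. Positivity is recovered at the end.

### 3.1. From matrix inequalities to Nash functions

The first lemma is essentially contained in [9, 22, 7]. We write $\mathcal N$ for the ring of Nash functions on an open ball $U$. The ring $\mathcal N\otimes_{\mathbb R}\mathcal N$ embeds in the ring of functions of $(x,a)\in U\times U$.

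**Lemma 2.** *In the situation of Theorem 1, one can shrink $U$ to an open ball for which the following holds. There are a map $\Phi:U\to\mathcal C$ with coefficients in $\mathcal N$, and finitely many $H_i\in\mathcal N\otimes_{\mathbb R}\mathcal N$, such that*

$$\Phi(a)(x-a)=\sum_iH_i(x,a)^2\qquad(x,a\in U).\tag{5}$$

*Proof.* We may assume that $U$ is a ball. Let $\Lambda(f,w)\succeq0$ describe $K$. Restrict $\Lambda$ to the affine hull $\mathcal A$ of its solution set, compress it to its range at a relative interior solution, and append a diagonal entry $1$. The solution set is unchanged, and the inequality is now strictly feasible on $\mathcal A$.

For $x\in U$, the affine function $(f,w)\mapsto f(x)$ is nonnegative on the solution set. SDP duality gives $Y(x)\succeq0$ with

$$f(x)=\operatorname{tr}\big(Y(x)\Lambda(f,w)\big)\qquad\text{for all }(f,w)\in\mathcal A.$$

For $a\in U$ choose $\Phi(a)\in\mathcal C$ and $w(a)$ such that $(\Phi(a)_a,w(a))$ is a solution. Let $Z(a)$ be the value of $\Lambda$ there.

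All these choices can be made semi-algebraically. On a smaller ball, the entries of $Y^{1/2}$ and $Z^{1/2}$ and the coefficients of $\Phi$ are then Nash functions. Let the $H_i$ be the entries of $Y(x)^{1/2}Z(a)^{1/2}$. □

### 3.2. Translates of algebraic functions

The next lemma uses the classical device of comparing the branch loci of two field extensions.

**Lemma 3.** *Let $k\subseteq\kappa\subseteq\Omega$ be algebraically closed fields of characteristic zero. Let $t_1,\dots,t_m\in\Omega$ be algebraically independent over $\kappa$. Let $y_1,\dots,y_m\in\kappa$ be such that $1,y_1,\dots,y_m$ are linearly independent over $k$. Denote by $F$ and $E$ the algebraic closures of $k(t)$ and $k(t+y)$ in $\Omega$. Then $E$ and the compositum $F\kappa$ are linearly disjoint over $k(t+y)$.*

*Proof.* Put $s=t+y$. Since $E/k(s)$ is Galois, it suffices to prove that $E\cap F\kappa=k(s)$. Let $e\in E\cap F\kappa$, and let $L=\kappa(s,e)$.

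Suppose that a height one prime of $\kappa[s]=\kappa[t]$ ramifies in $L$. Since $e$ is algebraic over $k(s)$, this prime contains a nonzero discriminant belonging to $k[s]$. Since $L\subseteq\kappa(t,e')$ for some $e'\in F$, it also contains a nonzero element of $k[t]$.

Irreducible polynomials over $k$ remain irreducible over $\kappa$. So the prime has a generator $\delta(s)$ and a generator $\tilde\delta(t)$, where $\delta,\tilde\delta$ are nonconstant polynomials over $k$. Hence

$$\delta(t+y)=c\,\tilde\delta(t)\qquad\text{for some }c\in\kappa.$$

Let $\delta_N$ be the leading form of $\delta$, of degree $N\geq1$. The terms of degree $N$ show that $c\in k$. The terms of degree $N-1$ then show that $\sum_iy_i\,\partial_i\delta_N(t)\in k[t]$. The independence of $1,y_1,\dots,y_m$ forces $\partial_i\delta_N=0$ for all $i$, which is impossible.

Thus no height one prime ramifies. By purity of the branch locus, the normalization of $\mathbb A^m_\kappa$ in $L$ is a connected finite étale cover. Affine space over an algebraically closed field of characteristic zero has no nontrivial such cover (see [10] for both facts). So $e\in\kappa(s)$. Finally, $k(s)$ is algebraically closed in $\kappa(s)$, and therefore $e\in k(s)$. □

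### 3.3. From power series to polynomials

Let $F$ be an algebraic closure of $\mathbb C(t)$, where $t=(t_1,\dots,t_n)$. The derivations $\partial/\partial t_i$ extend uniquely to commuting derivations of $F$.

For each $\xi\in\mathbb C^n$ we choose a $\mathbb C$-automorphism $\varphi_\xi$ of $F$ with $\varphi_\xi(t)=t+\xi$, as follows. Let $\varphi_0$ be the identity. For $\xi\ne0$, let $k_\xi\subseteq F$ be the algebraic closure of the field generated over $\mathbb C$ by the linear forms in $t$ that vanish at $\xi$. Take a linear form $u$ with $u(\xi)=1$. Let $\varphi_\xi$ extend the automorphism $u\mapsto u+1$ of $k_\xi(u)$ that fixes $k_\xi$.

Taylor expansion gives ring homomorphisms

$$\tau_\xi:F\to F[[z-\xi]],\qquad\tau_\xi(e)=\sum_{\gamma\in\mathbb N^n}\varphi_\xi(\partial^\gamma e)\frac{(z-\xi)^\gamma}{\gamma!},$$

$$\theta_\xi:F\otimes_{\mathbb C}F\to F[[z-\xi]],\qquad\theta_\xi(e\otimes b)=\tau_\xi(e)\,b.$$

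Note that $\tau_\xi(t)=t+z$, so that $\theta_\xi(t\otimes1-1\otimes t)=z$. One may think of $\theta_\xi(H)$ as a branch of $H(t+z,t)$ near $z=\xi$. These maps are unaffected by a simultaneous linear change of the coordinates $t,z,\xi$.

**Lemma 4.** *Let $J$ be an ideal of $\mathbb C[[z]]$ and let $I=J\cap\mathbb C[z]$. If $H\in F\otimes_{\mathbb C}F$ satisfies $\theta_0(H)\in JF[[z]]$, then*

$$\theta_\xi(H)\in I\,F[[z-\xi]]\qquad\text{for every }\xi\in\mathbb C^n.$$

*Proof.* Write $R=\mathbb C[[z]]$ and $R'=F[[z]]$. The ring $R'$ is flat over $R$, and $F[[z-\xi]]$ is flat over $\mathbb C[z]$. Flat extension commutes with finite intersections of ideals. By primary decomposition we may therefore assume that $J$ is primary, with radical $P$.

*Step 1: reduction to polynomial coefficients.* Choose linear coordinates $z=(z',z'')$ such that the entries of $z''$ span the space of linear forms in $P$. Then $(z'')^\nu\subseteq I$ for some $\nu$. If $\xi''\ne0$, then $I$ contains a unit of $F[[z-\xi]]$ and there is nothing to prove. From now on we consider only points with $\xi''=0$.

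Let $k$ be the algebraic closure of $\mathbb C(t'')$ in $F$. It is fixed pointwise by $\varphi_\xi$, killed by the derivations in $t'$, and preserved by those in $t''$. Hence $\tau_\xi(c)=\tau_0(c)\in k[[z'']]$ for $c\in k$. Since also $\tau_\xi(t')=t'+z'$, each element of $k[t']$ is sent by $\tau_\xi$, modulo $(z'')^\nu$, to a polynomial in $F[z]$ that does not depend on $\xi$.

Choose a basis of the $k(t')$-span of the first tensor factors of $H$, and clear denominators. This gives

$$H=\sum_l(e_l\otimes1)\,C_l,\qquad C_l\in k[t']\otimes_{\mathbb C}F,$$

with $e_l\in F$ linearly independent over $k(t')$. Consequently

$$\theta_\xi(H)\equiv\sum_{l,j}\tau_\xi(e_l)\,b_j\,r_{lj}(z)\pmod{I\,F[[z-\xi]]},\tag{6}$$

where the $b_j\in F$ are linearly independent over $\mathbb C$, the $r_{lj}$ lie in $\mathbb C[z]$, and neither depends on $\xi$. It suffices to prove that every $r_{lj}$ lies in $J$.

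*Step 2: reduction modulo $P$.* Suppose otherwise, and let $M\ne0$ be the submodule of $R/J$ generated by the $r_{lj}$. Since $J$ is $P$-primary, $M_P\ne0$. By Nakayama's lemma there is a nonzero $R$-linear map from $M$ to the fraction field of $R/P$. Clearing denominators gives a nonzero $R$-linear map $\psi:M\to R/P$.

By flatness, $M\otimes_RR'$ is a submodule of $R'/JR'$. For $\xi=0$, the right side of (6) is zero in this module. Applying $\psi\otimes1$ yields

$$\sum_l\tau_0(e_l)\sum_jb_j\,\psi(r_{lj})=0\qquad\text{in }R'/PR'.\tag{7}$$

*Step 3: linear disjointness.* The ring $D=F\otimes_{\mathbb C}(R/P)$ is a domain, because $\mathbb C$ is algebraically closed. It injects into $R'/PR'$. Indeed, any $\mathbb C$-linear functional on $F$, applied coefficientwise, gives an $R$-linear map $R'\to R$ that sends $PR'$ into $P$.

Some prime of $R'/PR'$ therefore meets $D$ only in $0$. We obtain a homomorphism from $R'/PR'$ to an algebraically closed field $\Omega$ that is injective on $D$. Identify $F$ and $R/P$ with their images, which are linearly disjoint over $\mathbb C$.

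Let $y$ be the image of $z'$, and let $\kappa$ be the algebraic closure in $\Omega$ of the field generated by $k$ and $R/P$. By linear disjointness, $t$ is algebraically independent over $R/P$. Hence $t'$ is algebraically independent over $\kappa$.

An affine function in $P$ has no constant term, so it is a combination of the entries of $z''$. Thus $1$ and the entries of $y$ are linearly independent over $\mathbb C$. By linear disjointness they remain so over $k$.

The embedding $F\to\Omega$ induced by $\tau_0$ sends $t'$ to $t'+y$. It is the identity on $k$, because $z''$ maps to $0$. The images of the $\tau_0(e_l)$ are therefore algebraic over $k(t'+y)$ and linearly independent over this field. By Lemma 3 they are linearly independent over $F\kappa$.

Each inner sum in (7) thus vanishes in $\Omega$, and hence in $D$. The independence of the $b_j$ gives $\psi(r_{lj})=0$ for all $l,j$. This contradicts $\psi\ne0$. □

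### 3.4. Proof of Theorem 1

Take $U$, $\Phi$ and $H_i$ from Lemma 2. Let $F$ be an algebraic closure of the fraction field of $\mathcal N$. It is an algebraic closure of $\mathbb C(t)$, where $t$ denotes the coordinate functions on $U$.

Identity (5) holds in $\mathcal N\otimes_{\mathbb R}\mathcal N$, hence in $F\otimes_{\mathbb C}F$. View $\Phi$ as an element of $\mathcal N[z]$ and apply $\theta_\xi$. This gives

$$\Phi=\sum_i\theta_\xi(H_i)^2\qquad\text{in }F[[z-\xi]],\text{ for every }\xi\in\mathbb C^n.\tag{8}$$

The series $\theta_0(H_i)$ has coefficients in $\mathcal N$. Evaluating them at $a\in U$ gives the Taylor series $h_{i,a}\in\mathbb R[[z]]$ of $z\mapsto H_i(a+z,a)$. Let $J\subseteq\mathbb R[[z]]$ be the ideal generated by all the $h_{i,a}$, and let $I=J\cap\mathbb R[z]$.

We use the following observation.

> (∗) Let $\mathfrak a$ be an ideal of $\mathbb R[[z]]$ and let $G\in\mathcal N[[z]]$. Then $G\in\mathfrak aF[[z]]$ if and only if the evaluation of $G$ at every $a\in U$ lies in $\mathfrak a$.

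By Krull's intersection theorem, both conditions can be tested modulo all powers of $(z)$. Modulo a given power, both say that the coefficients of $G$ satisfy the same finite system of real linear equations. This proves (∗).

By (∗) we have $\theta_0(H_i)\in JF[[z]]$. Lemma 4, applied to the complexification of $J$, gives $\theta_\xi(H_i)\in IF[[z-\xi]]$ for all $\xi$. We draw two conclusions.

First, taking $\xi=0$ and using (∗) again gives

$$J=I\,\mathbb R[[z]].\tag{9}$$

Second, (8) gives $\Phi\in I^2F[[z-\xi]]$ for all $\xi$. Write $\Phi=\sum_jb_jf_j$, with $f_j\in\mathbb R[z]$ and with $b_j\in\mathcal N$ linearly independent over $\mathbb R$, hence over $\mathbb C$. Applying linear functionals $F\to\mathbb C$ coefficientwise shows that $f_j\in I^2\mathbb C[[z-\xi]]$ for every $\xi\in\mathbb C^n$. Ideal membership can be tested in the completions at all maximal ideals. So $f_j\in I^2$, and

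$$\Phi(a)\in I^2\qquad\text{for all }a\in U.\tag{10}$$

Since $\mathbb R[[z]]$ is Noetherian, there are $a^1,\dots,a^s\in U$ such that the series $h_{i,a^j}$ generate $J$. Let $h$ be the vector of these series divided by $\sqrt s$, and put

$$f:=\frac1s\sum_{j=1}^s\Phi(a^j)=h^Th.$$

Then $f\in\mathcal C$, and we claim that $f\in T_0$.

Let $g$ be a vector of generators of $I$. By (9), $h=Ag$ and $g=Bh$ for matrices $A,B$ over $\mathbb R[[z]]$. For small $\varepsilon>0$ the matrix

$$M:=A^T(\mathrm{Id}-\varepsilon B^TB)A+\varepsilon\,\mathrm{Id}$$

satisfies $M(0)\succ0$ and $g^TMg=f$. By (10), there is also a symmetric *polynomial* matrix $M_1$ with $g^TM_1g=f$.

The ring $\mathbb R[[z]]$ is flat over $\mathbb R[z]$. Hence $M-M_1=\sum_lc_lN_l$, where $c_l\in\mathbb R[[z]]$ and the $N_l$ are symmetric polynomial matrices with $g^TN_lg=0$. The polynomial matrix $M_2=M_1+\sum_lc_l(0)N_l$ satisfies

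$$g^TM_2g=f,\qquad M_2(0)=M(0)\succ0.$$

Lemma 1 now gives $f\in T_0$. □

### 3.5. Consequences

For a single polynomial, Theorem 1 and its converse can be stated in terms of positive semidefinite rank. No regularity of the factors is assumed.

**Corollary 1.** *A polynomial $f$ lies in $T_0$ if and only if there are a nonempty open set $U$, and maps $A,B$ from $U$ to the positive semidefinite matrices of some finite size, such that*

$$f(x-a)=\operatorname{tr}\big(A(x)B(a)\big)\qquad(x,a\in U).$$

*Proof.* Given such maps, let $K$ consist of the polynomials of degree at most $\deg f$ that agree on $U$ with $\operatorname{tr}(A(\cdot)Z)$ for some $Z\succeq0$. This agreement is a linear condition on the polynomial and $Z$, so $K$ is a spectrahedral shadow. Apply Theorem 1 with $\mathcal C=\{f\}$.

Conversely, kernels with such a factorization are closed under sums and products, by direct sums and tensor products. For a polynomial $h$, write $h(x-a)=u(x)^Tv(a)$ with polynomial vectors $u,v$. Its square factors through $uu^T$ and $vv^T$.

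For a weight $w$ with $w(0)>0$, choose a simplex in $\mathbb R[x]_{\le\deg w}$ that contains $w$ in its interior and whose vertices are positive at $0$. On a small ball $U$ about $0$ the vertices are positive, and $w_a$ lies in the simplex for $a\in U$. Barycentric coordinates give a diagonal factorization of $w(x-a)$. □

**Theorem 2.** *Fix a semidefinite scheme on $S$ and polynomials $p,q$.*

1. *For all $a$ outside a countable union of algebraic hypersurfaces,*
$$\sup_rb_r(p_a,q_a)\le\inf_{v\in\operatorname{int}S}\lambda(p_a,q_a;v).$$
2. *For all $a$ outside a meagre set, $\sup_rb_r(p_a,q_a)\le\ell(p_a,q_a)$. If $S$ is convex, this meagre set can be taken to have Lebesgue measure zero.*

*Proof.* For $\beta\in\mathbb Q$, let $B_\beta$ be the closed set $\{v:\lambda(p,q;v)\le\beta\}$, and let $D_\beta$ be a countable dense subset of it. Define the semi-algebraic sets

$$E_{r,j,\beta}=\{a:\ (p-\alpha q)_a\in K_{r,j}\text{ for some }\alpha>\beta\},\qquad Z_r=S\setminus\bigcup_j\operatorname{int}W_{r,j}.$$

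Exclude every $a$ that lies on the boundary of some $E_{r,j,\beta}$, or in some $Z_r-v$ with $v\in D_\beta$. These are countably many semi-algebraic sets with empty interior, and each lies in a hypersurface.

Suppose that the inequality in part 1 fails for a remaining $a$. Then there are $r$ and $\beta$ such that $b_r(p_a,q_a)>\beta$ and $B_\beta+a$ meets $\operatorname{int}S$. Choose $v\in D_\beta$ with $v+a\in\operatorname{int}S$. By the exclusions, $v+a\in\operatorname{int}W_{r,j}$ for some $j$, and $a\in\operatorname{int}E_{r,j,\beta}$.

Take an open ball $V\subseteq E_{r,j,\beta}$ about $a$ with $v+V\subseteq W_{r,j}$. Theorem 1 applies to

$$U=v+V,\qquad K=K_{r,j},\qquad\mathcal C=\{(p-\alpha q)_{-v}:\ \alpha>\beta\}.$$

It gives $p-\alpha q\in T_v$ for some $\alpha>\beta$. This contradicts $v\in B_\beta$ and proves part 1.

If the infima of $\lambda(p_a,q_a;\cdot)$ over $S$ and over $\operatorname{int}S$ differ, then for some rational $\beta$ the point $a$ lies in

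$$N_\beta=(S-B_\beta)\setminus(\operatorname{int}S-B_\beta).$$

By Assumption 1, this Borel set is contained in the boundary of the open set $\operatorname{int}S-B_\beta$. It is therefore nowhere dense.

Finally let $S$ be convex, and let $a=s-v\in N_\beta$ with $s\in S$ and $v\in B_\beta$. The set $\operatorname{int}S-v$ misses $N_\beta$ and has positive lower density at $a$. So no point of $N_\beta$ is a density point of $N_\beta$, and $N_\beta$ has measure zero. □

*Remark 2.* Some genericity is necessary. Any countable list of admissible instances with finite infima is solved exactly by the polyhedral cones generated by the first $r$ of the polynomials $p-p^*q$.

## 4. Unconstrained optimization of rational functions

In this section $S=\mathbb R^n$. Hilbert [12] showed that all nonnegative polynomials of degree at most $2d$ are sums of squares exactly when $n=1$, or $d=1$, or $(n,2d)=(2,4)$. For convergent schemes the list moves up by one variable.

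**Theorem 3.** *Let $n,d\ge1$.*

1. *Suppose that $n\le2$, or $d=1$, or $(n,2d)=(3,4)$. Then for every admissible pair of degree at most $2d$, the bound (3) equals $p^*$ for all large $r$.*
2. *In every other case there is a coprime admissible pair $(p,q)$ of degree at most $2d$, with $p/q$ bounded, that has the following property. For every semidefinite scheme on $\mathbb R^n$ and almost every $a$, one has $b_r(p_a,q_a)=-\infty$ for all $r$.*

### 4.1. The convergent cases

Part 1 is assembled from the following published results.

- **(R1)** [21] If $X$ is a nonsingular affine real surface with $X(\mathbb R)$ compact, then every element of $\mathbb R[X]$ that is nonnegative on $X(\mathbb R)$ is a sum of squares.
- **(R2)** [20] Let $X$ be an affine real variety with $X(\mathbb R)$ compact. Let $f\in\mathbb R[X]$ be nonnegative on $X(\mathbb R)$, with finitely many zeros there. If $f$ is a sum of squares in the completed local ring at each of these zeros, then it is a sum of squares in $\mathbb R[X]$.
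- **(R3)** [6] A nonnegative quartic form in four variables with infinitely many real projective zeros is a sum of squares.
- **(R4)** [3] A nonnegative analytic germ in two variables is a sum of squares of analytic germs.

*Proof of Theorem 3, part 1.* If $p^*=-\infty$, all bounds are $-\infty$. Otherwise $f=p-p^*q$ is nonnegative, and it suffices to show that $(1+\|x\|^2)^rf\in\Sigma$ for some $r$. This is clear if $n=1$ or $d=1$.

Let $G$ be the homogenization of $f$ of degree $2d$. It is enough to write $G$ as a sum of squares on the unit sphere in $\mathbb R^{n+1}$. Indeed, one can then separate the even and odd parts of the squared polynomials and homogenize with powers of $x_0^2+\|x\|^2$. For $n=2$, such a representation exists by (R1).

Let $(n,2d)=(3,4)$. By (R3) we may assume that $G$ has finitely many zeros on the sphere. Rotate any one of them to $(1,0,0,0)$. In the local coordinates $z_i=x_i/x_0$ we have $G=x_0^4\,g(z)$, where $g\ge0$, $\deg g\le4$ and $g(0)=0$.

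If the quadratic part of $g$ vanishes, so does its cubic part. Then $g$ is a ternary quartic form, hence a sum of squares by [12]. Otherwise the splitting lemma gives analytic coordinates in which $g=u_1^2+\tilde g(u_2,u_3)$. Here $\tilde g\ge0$, so (R4) applies. In both cases $G$ is a sum of squares in the completed local ring, and (R2) finishes the proof. □

### 4.2. The remaining cases

*Proof of Theorem 3, part 2.* Here $n\ge3$ and $2d\ge6$, or $n\ge4$ and $2d\ge4$. By [12] and the closedness of the cone of sums of squares, there is a positive definite form $q$ in $n$ variables, of degree $6$ or $4$ respectively, that is not a sum of squares. These conditions are open, so we may take $q$ irreducible.

Choose a linear functional $L$ on forms of this degree that is nonnegative on sums of squares and has $L(q)<0$. The kernel of $L$ has dimension at least two, so it contains a form $p$ that takes both signs. Then $p,q$ are coprime and $p/q$ is bounded.

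If $p-\alpha q$ were a sum of squares, its nonnegativity would force $\alpha<0$. Then $L(p-\alpha q)=-\alpha L(q)<0$, a contradiction. By Remark 1, $\lambda(p,q;0)=-\infty$. Now apply part 1 of Theorem 2. □

For this homogeneous example, Scheiderer's power series argument [22] could replace Theorem 1. The full strength of Theorem 1 is needed in Section 5.

*Example 1.* Let $p=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ be Motzkin's form and let $q=\|x\|^6$. Then $p^*=0$. Since $p\notin\Sigma$ and $\Sigma_6$ is closed, Remark 1 gives $\lambda(p,q;0)<0$. For almost every translate, every scheme stays at or below this same negative constant. □

## 5. Constrained optimization of rational functions

In this section $S$ is compact and satisfies Assumption 1.

### 5.1. A generically optimal scheme

For each $r$, choose a finite set $C_r\subseteq S$ such that the open balls of radius $1/r$ about its points cover $S$. The *ball scheme* has the bounds

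$$b_r^{\rm ball}(p,q):=\min_{c\in C_r}\ \sup\big\{\alpha:\ p-\alpha q\in\Sigma_{2r}+(r^{-2}-\|x-c\|^2)\Sigma_{2r}\big\}.$$

**Theorem 4.** *Let $S$ be compact and satisfy Assumption 1, and let $p,q$ be polynomials.*

1. $\lim_{r\to\infty}b_r^{\rm ball}(p,q)=\ell(p,q)$.
2. *For every semidefinite scheme on $S$ and all $a$ outside a meagre set,*
$$\sup_rb_r(p_a,q_a)\le\lim_{r\to\infty}b_r^{\rm ball}(p_a,q_a).$$
*The exceptional set depends on the scheme and on $p,q$. If $S$ is convex, it can be taken to have measure zero.*

*Proof.* Every $v\in S$ lies in one of the open balls of level $r$, and the cone attached to that ball is contained in $T_v$. Hence $b_r^{\rm ball}(p,q)\le\ell(p,q)$.

Let $\beta<\ell(p,q)$. By Lemma 1, each $v\in S$ has a representation

$$p-\alpha_vq=\sigma_v+\sigma_v'\,(\rho_v^2-\|x-v\|^2),\qquad\alpha_v>\beta,\quad\rho_v>0,\quad\sigma_v,\sigma_v'\in\Sigma.$$

Finitely many of the open balls $B(v,\rho_v)$ cover $S$. For large $r$, each ball $B(c,1/r)$ with $c\in C_r$ lies in one of them. The S-lemma then gives

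$$\rho_v^2-\|x-v\|^2\in\Sigma_2+\mathbb R_{\ge0}\,(r^{-2}-\|x-c\|^2).$$

Substituting this yields certificates whose degrees are bounded independently of $r$ and $c$. So $b_r^{\rm ball}(p,q)>\beta$ for large $r$, which proves part 1. Part 2 follows from part 1 and Theorem 2. □

The next two examples show that the local bound cannot be replaced by either of two more familiar quantities. Both use the fact that a polynomial vanishing on an arc of an irreducible curve vanishes on the whole curve. Benoist [1] used this idea, and the curve of Example 3, to construct bad points for Hilbert's 17th problem. We write $(x,y,z)$ for the coordinates of $\mathbb R^3$.

*Example 2 (subdivision improves the limit).* Let

$$c=x^2+y^2+z^2-x^3,\qquad e=yz,\qquad p=(x-1)e^2,\qquad q=c^2+e^2.$$

Let $S$ be any closed ball of radius $2$ whose centre is within $1/2$ of the origin, described by its quadratic inequality. We claim that

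$$\ell(p,q)\ge-\tfrac7{10},\qquad\text{while every bound (4) is at most }-1.$$

If $x\ge1$, then $p\ge0$. If $x\le1$, then $c\ge2|e|$, so $q\ge5e^2$. As $x\ge-5/2$ on $S$, we get $p/q\ge-7/10$ at all points of $S$ where $q>0$.

The real zeros of $q$ are the origin and certain points with $x\ge1$. The polynomial

$$p+\tfrac7{10}q=\tfrac7{10}c^2+\big(x-\tfrac3{10}\big)e^2$$

visibly lies in $T_v$ at the latter points. At the origin, its lowest homogeneous part is $\frac7{10}(x^2+y^2+z^2)^2-\frac3{10}y^2z^2$. This is a combination of the squares of all six quadratic monomials, with positive coefficients. The higher terms can be absorbed into a polynomial Gram matrix without changing its value at $0$. By Lemma 1 the polynomial lies in $T_0$, which proves the first claim.

Now let $\alpha$ be feasible in (4). Each polynomial $h$ that is squared in the certificate vanishes on the real curves $\{c=y=0\}$ and $\{c=z=0\}$ near the interior point $(1,0,0)$. Both curves are irreducible plane cubics, so $h$ lies in the prime ideals $(c,y)$ and $(c,z)$. Writing $h=Ac+By$ gives $B\in(c,z)$, and thus $h\in(c,e)$. It follows that

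$$-\alpha c^2+(x-1-\alpha)e^2=(c,e)\,M\,(c,e)^T$$

for a symmetric polynomial matrix $M$ with $M(0)\succeq0$. Comparing terms of degree four gives $M(0)=\operatorname{diag}(-\alpha,-1-\alpha)$. Hence $\alpha\le-1$. □

*Example 3 (power series do not detect the obstruction).* Let $S$ be the closed ball of radius $1/2$ about $v=(1,1,1)$. Put

$$g_1=y^2-xz,\qquad g_2=x^3-yz,\qquad g_3=x^2y-z^2,$$

$$p=x^5+xy^3+z^3-3x^2yz,\qquad q=g_1^2+g_2^2+g_3^2.$$

One checks that $xp=g_2^2+g_1g_3$. Since $x\ge1/2$ on $S$, we have $-1\le p/q\le2$ there. For $\alpha<-1$, the polynomial $p-\alpha q$ is a positive definite quadratic form in $g_1,g_2,g_3$ with coefficients analytic on $S$. It is therefore a sum of squares of convergent power series at every point of $S$.

Nevertheless $\lambda(p,q;v)=-\infty$. Suppose that $p-\alpha q=\sum w_ih_i^2$ with $w_i(v)>0$. Both $p$ and $q$ vanish on the curve $(s^3,s^4,s^5)$. So $h_i(s^3,s^4,s^5)=0$ for $s$ near $1$, and hence for all $s$.

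On this curve the monomials $1,x,y,z$ become $1,s^3,s^4,s^5$, while every other monomial has order at least six in $s$. So no $h_i$ has a term of degree below two, and $\sum w_ih_i^2$ has no term of degree below four. But $p-\alpha q$ contains the term $z^3$, a contradiction.

By Theorem 2, every scheme returns $-\infty$ at all levels for almost every small translate of this bounded function. The cause is the singular point of the curve at the origin, which lies outside $S$. □

### 5.2. Convergence for all objectives

**Theorem 5.** *Let $S=\{g_1\ge0,\dots,g_m\ge0\}\subseteq\mathbb R^n$ be compact and satisfy Assumption 1. A semidefinite scheme whose bounds converge to $p^*$ for all admissible pairs, of all degrees, exists if and only if $n\le2$. In that case the convergence can be made finite.*

*Proof.* For $n\ge3$, take the pair of sextic forms from Section 4.2. By part 1 of Theorem 2, all bounds for $(p_a,q_a)$ are $-\infty$ for almost every $a\in\operatorname{int}S$.

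For $n=1$, the set $S$ is a finite union of intervals. Use these as the pieces, with the exact representation recalled in [13, Theorem 5].

Let $n=2$. The real algebraic set $\{(x,u):u_i^2=g_i(x),\ i=1,\dots,m\}$ is compact and two-dimensional, and it projects onto $S$. Resolve the singularities of its two-dimensional components, and pass to an affine open subset containing all real points. This gives a nonsingular affine surface $X$ with $X(\mathbb R)$ compact, and a morphism $\pi:X\to\mathbb A^2$.

The set $\pi(X(\mathbb R))$ is a compact subset of $S$ that omits at most a set of dimension one. By Assumption 1 it equals $S$.

Exhaust $\mathbb R[X]$ by an increasing sequence of finite-dimensional subspaces $V_r$. Let $K_r$ be the set of $f\in\mathbb R[x]_{\le r}$ for which $f\circ\pi$ is a sum of squares of elements of $V_r$. These are increasing spectrahedral shadows, and by (R1) their union is $\mathcal P(S)$. If $p^*$ is finite, then $p-p^*q\in K_r$ for all large $r$. □

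## 6. Conclusions and discussion

We have determined the best limit that fixed semidefinite relaxations of (2) can reach on generic translates of a rational function, over compact sets satisfying Assumption 1. It is the local bound, and sums of squares on small balls converge to it. Subdivision can improve the limit of Lasserre's hierarchy, but generically no further improvement comes from choosing other fixed semidefinite cones. In three or more variables, no such choice removes the need for a hypothesis on common zeros like that of [13].

A method that converges for all rational functions in three or more variables must therefore leave the framework of Definition 1, for instance by letting its cones depend on the objective. Example 3 shows that a small dependence can matter: multiplying $p$ and $q$ by $x$ raises the local bound from $-\infty$ to at least $-1$.

Our comparison concerns limits and says nothing about the sizes of the programs. The proof of Theorem 1 does not bound the degree of the certificate, or the radius of the ball, in terms of the size of the given matrix inequality. Whether such bounds exist remains open.
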